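# The Scope of the Compensation Method: Markov-Modulated Walks and Shortest Orbit Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compensation method for quarter-plane random walks modulated by an arbitrary finite phase process. Suppose that the interior is irreducible and non-degenerate, and that its drift has a negative coordinate. Then every light-tailed equilibrium distribution has a complete expansion in product forms, whatever the boundary behaviour, if and only if no phase cycle increases both coordinates. When the boundary reflection matrices are also bounded, the compensation series, summed by generations, converges to the distribution outside a finite set. A two-phase example shows that this proviso cannot be dropped. We thereby solve the two-server shortest queue model with Markov-modulated Poisson arrivals, arbitrary phase-type service times and load below one. In contrast, for $N\ge3$ symmetric exponential queues or orbits, the equilibrium probabilities along an interior ray carry a factor $n^{-(N-2)/2}$. This rules out a product-form series of compensation type at every load below one.

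## 1 Introduction

This work concerns the range of validity of the *compensation method* (CM), which writes an equilibrium distribution as a series of product forms. Dimitriou [8] used the CM to solve a single-server retrial system in which blocked jobs join the shorter of two orbits. That system is a quarter-plane walk modulated by a two-state process. Two questions were raised in [8]: which modulated walks can be solved in this way, and does the method extend to more than two orbits? We address both.

Kingman [11] showed that the generating function of the two-server join the shortest queue (JSQ) model is meromorphic; see [7] for the asymmetric case. The CM is due to Adan, Wessels and Zijm [1, 2]. It solves non-modulated nearest-neighbour walks without interior steps to the North, North-East or East. Necessary conditions in that setting appear in [6], and finite sums of product forms in [5].

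Multi-layer walks have been treated one model at a time: Erlang arrivals in [4], shortest expected delay routing in [3, 17], and retrials in [8]. For wider classes, tail asymptotics are available [15, 16]. In higher dimensions, van Houtum et al. [10] found that the compensation procedure needs the planar restriction on steps in every coordinate plane. For JSQ with $N$ queues, the tail of the shortest queue is asymptotically geometric when the differences are fixed [12].

**Fundamental contribution.** We allow any finite number of phases and arbitrary boundary kernels.

1. Suppose that a linear level, corrected by a function of the phase, cannot increase in the interior and can always eventually decrease. Then the CM gives the complete expansion of any light-tailed equilibrium distribution. One error bound, governed by an integer $\kappa\ge0$, covers all cases. If $\kappa=0$, the series converges to the distribution outside a finite set. Otherwise a suitable truncation has error $O(e^{-c(m+n)^2})$ at $(m,n)$ (Theorem 1).
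2. For irreducible non-degenerate interiors whose drift has a negative coordinate, this level condition is also necessary for expansions to exist under all boundary behaviours (Theorem 3).
3. The criteria of [2] alone do not give an exact series, even with two phases. The error $e^{-c(m+n)^2}$ is attained (Proposition 2).
4. With three or more symmetric orbits or queues, the distribution is not a series of product forms of compensation type (Theorem 4). The failure of the procedure is to be expected from [10]. Our result concerns the distribution itself, however the terms are chosen.

No assumption of distinct roots is made. Terms of the same generation are added before the series is summed. We do not claim that $\kappa=0$ is necessary for convergence in an individual model.

The proofs use the compensation idea of [1, 2], meromorphic continuation as in [7, 11], and the matrices $G$ and $R$ of [13] with a transform variable, as in [15]. Theorem 4 uses exponential changes of measure, as in [9], and the Ney–Spitzer theorem [14].

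**Application oriented contribution.** For two-queue JSQ systems in a finite environment with negative drift, we prove that $\kappa=0$ whenever routed arrivals leave the environment unchanged (Theorem 2). This covers two servers with different phase-type service times and Markov-modulated Poisson arrivals. To our knowledge, no exact solution was available for general phase-type service even with Poisson arrivals. It also covers two unequal orbits in front of a multi-server station with phase-type service.

Section 2 describes the model and gives a stability condition. Section 3 reduces the equilibrium equations to the axes, and Section 4 develops the CM. Section 5 treats shortest queue systems. Section 6 gives the limits of the method, with two proofs deferred to the appendices.

## 2 Model description and stability condition

Let $F$ be a finite set of phases, and write $s=(m,n,k)\in\mathbb Z^2\times F$. Let $A,A^{(1)},A^{(2)}$ be stochastic kernels on $\mathbb Z^2\times F$ that are translation invariant in $(m,n)$ and change each of $m,n$ by at most one. The kernel $A^{(1)}$ never decreases $n$, and $A^{(2)}$ never decreases $m$.

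We consider a Markov chain $P$ on $\mathbb Z_+^2\times F$. Outside a finite set, it moves according to $A$ if $m,n\ge1$, to $A^{(1)}$ if $n=0$, and to $A^{(2)}$ if $m=0$. The exceptional states include those at the origin, and each has finitely many arbitrary transitions. Continuous-time models are included by uniformization.

Throughout, *some state is accessible from every state*. Hence there is at most one equilibrium distribution $\pi$. It is *light-tailed* if $\sum_s\pi(s)r^{m+n}<\infty$ for some $r>1$. Measures act as row vectors, $\operatorname{sp}$ denotes the spectral radius, and $c,C$ are positive constants that may change from line to line.

A *product form* is a function $f_1(m)f_2(n)u(k)$ in which each $f_i$ is either $j\mapsto j^p\gamma^j$, with $p\in\mathbb Z_+$ and $0<|\gamma|<1$, or the indicator of a point. Powers account for repeated roots, and indicators for the usual separate boundary terms. We say that $\pi$ has a *product-form expansion* if, for every $\varepsilon>0$, it differs from some finite sum of product forms by $O(\varepsilon^{m+n})$.

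**Condition (L).** There are positive integers $a,b$ and a function $\varphi:F\to\mathbb Z_+$ such that the *level*
$$\ell(m,n,k)=am+bn+\varphi(k)$$
is not increased by any step of $A$, and from every state some path of $A$ decreases it.

For $\ell=m+n$, the first requirement forbids steps to the North, North-East and East. We assume (L) until the end of Section 4.

In any $|F|$ steps of $A$, the level drops with probability bounded away from zero. Put $\Gamma=\sum_{t\ge0}A^t$. For every $r>1$ there are therefore $C$ and $\theta\in(0,1)$ such that
$$\sum_{s'}A^t(s,s')\,r^{\ell(s')-\ell(s)}\le C\theta^t,\qquad \sum_{s':\,\operatorname{dist}(s,s')\ge t}\Gamma(s,s')\,r^{\ell(s')-\ell(s)}\le C\theta^t, \tag{1}$$
where dist is the maximum distance in $(m,n)$. The same constants serve for all larger $r$.

Call $\mathbb Z\times\{n\}\times F$ *row $n$*. The *symbol* of a horizontally invariant kernel $K$ from row $n$ to row $n'$ is the matrix
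$$K(z)_{kk'}=\sum_{m'}K(s,s')\,z^{\ell(s')-\ell(s)},\qquad s=(m,n,k),\quad s'=(m',n',k').$$
Symbols multiply under composition. We use the following ones.

- $A_j$, $B_j$ and $\Gamma_j$ are the symbols of $A$, $A^{(1)}$ and $\Gamma$ from row $0$ to row $j$.
- $G$ is the symbol of the first passage of $A$ from row $1$ to row $0$.
- $R$ is the symbol of the expected number of visits of $A$ to row $1$, starting from row $0$, before the next visit to a row $n\le0$.

As in [13], $G$ and $R$ solve $G=A_{-1}+A_0G+A_1G^2$ and $R=A_1+RA_0+R^2A_{-1}$. First-entrance and last-exit decompositions give
$$\Gamma_{-n}=G^n\Gamma_0,\qquad \Gamma_n=\Gamma_0R^n\qquad(n\ge0). \tag{2}$$
The matrix $I-\Gamma_0^{-1}$ is the symbol of the first return to row $0$. Thus $A_j,G,R,\Gamma_0$ and $\Gamma_0^{-1}$ are power series in $1/z$ that converge for $|z|>1$. By (1),
$$\|G(z)^n\|+\|R(z)^n\|\le C\theta^n\qquad(|z|\ge r). \tag{3}$$

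The *half-plane walk* uses $A^{(1)}$ on row $0$ and $A$ above it. The symbol of its return to row $0$ is
$$U_1(z)=B_0(z)+B_1(z)G(z).$$
Exchanging the coordinates defines $U_2$. When both axes are involved we write $B_j^{(1)},B_j^{(2)}$.

**Proposition 1.** *If $\operatorname{sp}U_1(r)<1$ and $\operatorname{sp}U_2(r)<1$ for some $r>1$, then $\pi$ exists and $\sum_s\pi(s)r^{\ell(s)}<\infty$.*

*Proof.* Put $V_0(s)=\sum_{s'}\Gamma(s,s')r^{\ell(s')}$. Then $V_0\le Cr^\ell$ and $AV_0=V_0-r^\ell$. Put
$$V_1(s)=r^{\ell(s)}\big[G(r)^n(I-U_1(r))^{-1}\mathbf 1\big]_k .$$
Then $AV_1=V_1$ for $n\ge1$, and $A^{(1)}V_1=V_1-r^\ell$ for $n=0$. By (3), $V_1=o(r^\ell)$ as $n\to\infty$. Define $V_2$ symmetrically. For small $\varepsilon>0$, the function $V=V_1+V_2+\varepsilon V_0$ satisfies $PV\le V-\varepsilon r^\ell$ outside a finite set. Foster's criterion and its moment bound give the result. ∎

## 3 Preliminary results

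**Lemma 1.** *The function $\det(I-U_i(z))$ is not identically zero. If $A^{(i)}$ never increases $\ell$, then $\operatorname{sp}U_i(z)<1$ for $1<|z|\le\infty$.*

*Proof.* Take $i=1$. The matrix $U_1$ is continuous up to $|z|=1$, and $U_1(1)$ is substochastic. Suppose that the determinant vanishes identically, and take $z$ on the unit circle, not a root of unity.

Some irreducible diagonal block of $U_1(z)$ has eigenvalue $1$. By Wielandt's theorem, this block is stochastic at $1$, and its values at $z$ and at $1$ are conjugate by a diagonal unitary matrix. Its entries are therefore monomials, whose exponents add to zero around every closed sequence of phases. So the half-plane walk started in this block always returns to the axis, at a level determined by its phase.

An excursion that reaches row $n$ can go on to lose $\lfloor(n-1)/|F|\rfloor$ levels with positive probability. Hence the excursions have bounded height, and the walk stays in a finite set. Translates of this set give disjoint closed sets for $P$, a contradiction.

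If $A^{(1)}$ never increases $\ell$, then $|U_1(z)|\le U_1(r)\le U_1(1)$ entrywise for $|z|\ge r>1$. If $\operatorname{sp}U_1(r)=1$, some irreducible block of $U_1(r)$ is stochastic. That block is then independent of $z$, which contradicts the first part. ∎

The determinant is meromorphic at infinity, so it has finitely many zeros in $|z|\ge r$ for each $r>1$. We call $(I-U_i)^{-1}B^{(i)}_j$ the *reflection matrices*. Let $\kappa$ be the least non-negative integer such that
$$(I-U_i(z))^{-1}B_j^{(i)}(z)=O(|z|^\kappa)\quad\text{as }z\to\infty,\qquad i=1,2,\quad j=0,1. \tag{4}$$

In the classical case of one phase, $\ell=m+n$, and positive probabilities for the steps $\pm(1,-1)$, we have $\kappa=0$. Indeed $G(\infty)>0$, so any pole of $B_0$ or $B_1$ at infinity is matched by $U_1$. If there is no pole, Lemma 1 applies.

Until the end of Section 4, assume that $\pi$ is light-tailed. Fix $r_0>1$ with $\sum_s\pi(s)r_0^{\ell(s)}<\infty$, take $\theta$ from (1) for $r=r_0$, and put
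$$q=\theta^{1/\max(a,b)}<1.$$

For a complex measure $\mu$ on $\mathbb Z^2\times F$, define
$$\|\mu\|_{r,L}=\sum_{\ell(s)\ge L}|\mu(s)|\,r^{\ell(s)}.$$
We say that $\mu$ is *of class $r$* if this is finite for every $L\in\mathbb Z$. Suppose that a kernel $K$ raises the level by at most $j$, and that $\sum_{s'}|K(s,s')|r^{\ell(s')-\ell(s)}\le C$ for all $s$. Then
$$\|\mu K\|_{r,L}\le C\|\mu\|_{r,L-j}. \tag{5}$$
This justifies all products of measures and kernels below, and their associativity.

Let $H_1$ be row $0$ and let $H_2=\{0\}\times\mathbb Z\times F$. "At high levels" means at all states whose level exceeds some constant. The class of a measure on $H_i$ depends only on its values at high levels.

**Lemma 2.** *Let $\sigma$ be carried by the states within distance one of $H_i$. For $r\ge r_0$ and $L\ge0$,*
$$\big\|(\sigma\Gamma)|_{H_{3-i}}\big\|_{r,L}\le C\|\sigma\|_{qr,L}\le Cq^L\|\sigma\|_{r,L}.$$

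*Proof.* Only states $s$ with $\ell(s)\ge L$ contribute, since $\Gamma$ does not raise the level. Such a state is at distance at least $\ell(s)/\max(a,b)-C$ from the other axis. Apply (1). ∎

Put $\Delta_i=A^{(i)}-A$. The *field* of a measure $e$ on $H_i$ is
$$\Phi_i(e)=e\Delta_i\Gamma .$$
We have $\sum_jA_j\Gamma_{n-j}=\Gamma_n-1_{\{n=0\}}I$. Together with (2), this shows that the symbol of $\Delta_1\Gamma$ from row $0$ to row $n$ is
$$\begin{cases} I-D_1,\quad\text{where } D_1:=(I-U_1)\Gamma_0, & n=0,\\[2pt] \big[(B_0-I)\Gamma_0R+B_1\Gamma_0\big]R^{n-1}, & n\ge1.\end{cases} \tag{6}$$
We also write $D_1$ for the corresponding kernel on $H_1$, and define $D_2$ symmetrically.

**Lemma 3.** *Extend $\pi$ by zero and let $h_i=\pi|_{H_i}$. At high levels,*
$$\pi=\Phi_1(h_1)+\Phi_2(h_2),\qquad h_iD_i=\Phi_{3-i}(h_{3-i})|_{H_i}. \tag{7}$$

*Proof.* The equilibrium equations give $\pi(I-A)=h_1\Delta_1+h_2\Delta_2+\sigma_0$, where $\sigma_0$ has finite support. Multiply by $\Gamma$ and use (1). The measure $\sigma_0\Gamma$ vanishes at high levels, which gives the first identity. Its restriction to $H_i$ is the second, by (6). ∎

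## 4 The compensation method

We first describe the product forms, then construct the compensation terms, and finally estimate the error.

### 4.1 Step 1: The basis of product forms

An *exponential polynomial* on $H_1$ is a finite sum of measures $m^p\gamma^mu(k)$, $m\in\mathbb Z$, with $\gamma\ne0$. The terms with a given $\gamma$ form a *component*, of *radius* $|\gamma|^{-1/a}$. On $H_2$ we use $n$ and $b$ instead. An exponential polynomial is of class $r$ exactly when all its non-zero components have radius greater than $r$. Let $\mathcal E_i$ be the space of exponential polynomials on $H_i$ of class $r_0$.

For each $\gamma$, fix $\zeta$ with $\zeta^{-a}=\gamma$. A component with parameter $\gamma$ can be written as
$$e(s)=\operatorname*{Res}_{z=\zeta}f_k(z)z^{-\ell(s)}, \tag{8}$$
where the row vector $f$ is meromorphic near $\zeta$. The measure $e$ determines exactly the principal part of $f$. Applying a kernel to $e$ multiplies $f$ by its symbol.

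**Lemma 4.**

(i) *The map $e\mapsto eD_i$ on $\mathcal E_i$ has a linear right inverse $Q_i$ that preserves the parameter of each component. Its null space is finite-dimensional. The part of the null space with parameter $\gamma$ has dimension equal to the order of $\zeta$ as a zero of $\det(I-U_i)$.*

(ii) *For $e\in\mathcal E_i$, the field $\Phi_i(e)$ is a finite sum of product forms on the quarter plane.*

(iii) *At high levels, $\Phi_i(e)|_{H_{3-i}}$ equals an element $Te\in\mathcal E_{3-i}$. The linear map $T$ multiplies radii by at least $1/q$. If all radii of $e$ exceed a certain constant, the equality holds above a level independent of $e$.*

*Proof.* Take $i=1$ and $e$ as in (8), with $f$ equal to its principal part. Define $Q_1e$ by replacing $f$ with $fD_1^{-1}$. We have $eD_1=0$ exactly when $fD_1$ is analytic at $\zeta$. The local Smith form of $D_1$ gives the stated dimension, since $\Gamma_0$ is invertible. This proves (i).

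By (6), the field on row $n\ge1$ involves finitely many derivatives at $\zeta$ of $z^{-\ell(s)}$ and of
$$R(z)^{n-1}=\frac1{2\pi \mathrm i}\oint\eta^{n-1}(\eta I-R(z))^{-1}\,d\eta .$$
The derivatives of the resolvent are rational in $\eta$, with poles only at eigenvalues of $R(\zeta)$. An eigenvalue $\eta\neq0$ contributes terms $m^pn^{p'}\gamma^m\delta^nu(k)$ with $\delta=\zeta^{-b}\eta$. By (3), $|\eta|\le\theta$, so $|\delta|^{-1/b}\ge|\zeta|/q$. The eigenvalue $0$ contributes for finitely many $n$ only. This proves (ii) and the first two claims of (iii).

The coefficients of the characteristic polynomial of $R(z)$ are analytic at infinity. The multiplicity of the eigenvalue $0$ is therefore constant for large finite $|z|$. There its contribution to $R(z)^{n-1}$ vanishes identically when $n>|F|$. This proves the last claim. ∎

### 4.2 Step 2: The formal solution

**Step 2a) Initial solutions.** An *initial solution* is a pair $e^{(0)}=(e_1^{(0)},e_2^{(0)})\in\mathcal E_1\times\mathcal E_2$ with $e_i^{(0)}D_i=0$. Such pairs form a finite-dimensional space.

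**Step 2b) Compensation on the boundaries.** The field of a term on one axis creates an error in the equation (7) of the other axis. We cancel it by setting
$$e_i^{(d+1)}=Q_iTe_{3-i}^{(d)},\qquad d\ge0 .$$
All radii of $e^{(d)}$ exceed $r_0q^{-d}$. By Lemma 4(iii) and finite dimensionality, there is one level $L_0\ge0$ such that, for all $d$ and all initial solutions,
$$e_i^{(d+1)}D_i=\Phi_{3-i}(e_{3-i}^{(d)})|_{H_i}\quad\text{at levels}\ \ge L_0. \tag{9}$$
We take $L_0$ so large that (7) also holds at these levels.

**Step 2c) The formal series.** The *$d$-th generation* is
$$\pi_d=\Phi_1(e_1^{(d)})+\Phi_2(e_2^{(d)}).$$
It is a finite sum of product forms, obtained from $e^{(0)}$ by finitely many residue calculations. The next lemma shows that the procedure misses no term.

**Lemma 5.** *There is an initial solution such that, for every $d$, the remainder $\varrho_i^{(d)}=h_i-\sum_{j<d}e_i^{(j)}$ is of class $r_0q^{-d}$.*

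*Proof.* We first show that, for every $r\ge r_0$, each $h_i$ is the sum of an element of $\mathcal E_i$ and a measure of class $r$. This holds for $r=r_0$, so it suffices to pass from $r$ to $r/\sqrt q$.

Let $h_2-e_2$ be of class $r$, with $e_2\in\mathcal E_2$. Let $\varrho$ be the restriction of $h_1-Q_1Te_2$ to non-negative levels. It is of class $r_0$. By (7) and Lemma 2, $\varrho D_1$ is of class $r/q$.

Let $\hat\varrho(z)$ be the row vector with entries $\sum_m\varrho(m,0,k)z^{\ell(m,0,k)}$. It is analytic and bounded in $|z|<r_0$, while $\hat\varrho(z)D_1(z)$ extends analytically to $1<|z|<r/q$. By Lemma 1, $\hat\varrho$ extends meromorphically to $|z|<r/q$. Boundedness excludes poles on $|z|=r_0$.

Subtract the principal parts at the finitely many poles in $|z|\le r/\sqrt q$. Their Taylor coefficients define an element of $\mathcal E_1$, and what remains is of class $r/\sqrt q$. The same argument applies to $h_2$.

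Each $h_i$ thus has a unique formal expansion $\tilde h_i$ into components, with finitely many below any given radius. Comparing components in (7) gives $\tilde h_iD_i=T\tilde h_{3-i}$. Hence every component of
$$e_i^{(0)}:=\tilde h_i-Q_iT\tilde h_{3-i}$$
is annihilated by $D_i$. By Lemma 4(i), only finitely many are non-zero, so $e^{(0)}$ is an initial solution.

By iteration, $\tilde h-\sum_{j<d}e^{(j)}$ is the result of applying Step 2b to $\tilde h$ exactly $d$ times. All its radii exceed $r_0q^{-d}$, which proves the lemma. ∎

### 4.3 Step 3: Convergence and normalization

We can now state the main result.

**Theorem 1.** *Assume (L) and let $\pi$ be light-tailed. There are an initial solution and constants $C,d_0,L_0$ and $r>1$ such that*
$$\Big|\pi(s)-\sum_{j<d}\pi_j(s)\Big|\le C\,r^{-\ell(s)}\,q^{(d-d_0)(\ell(s)-L_0-\kappa d)} \tag{10}$$
*whenever $d\ge d_0$ and $\ell(s)\ge L_0+\kappa d$. Moreover:*

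(i) *$\pi$ has a product-form expansion.*

(ii) *If $\kappa>0$, truncation at $d=\lfloor\ell(s)/(2\kappa)\rfloor$ leaves an error $O(e^{-c\ell(s)^2})$.*

(iii) *If $\kappa=0$, then*
$$\pi(s)=\sum_{d\ge0}\pi_d(s)\quad\text{for }\ell(s)>L_0,\qquad \sum_{d\ge0}\ \sum_{\ell(s)>L_0}|\pi_d(s)|<\infty .$$
*The initial solution and the remaining probabilities are obtained from a finite linear system, consisting of the equilibrium equations at low levels and the normalization equation.*

*Proof.* Choose $r\ge r_0$ larger than the modulus of every finite zero of $\det(I-U_1)$ and $\det(I-U_2)$. Choose $d_0$ with $r_0q^{-d_0}\ge r$.

By (4),
$$(I-U_1)^{-1}=I+(I-U_1)^{-1}(B_0+B_1G)=O(|z|^\kappa).$$
Hence $D_1^{-1}$ and $D_1^{-1}(B_j-A_j)$, $j=-1,0,1$, are analytic for $|z|\ge r$ and are $O(|z|^\kappa)$. Their Laurent series are again symbols. Indeed, a symbol is a matrix function of $z^a$, conjugated by $\operatorname{diag}(z^{\varphi(k)})$ and multiplied by $z^{b(n'-n)}$, and this form is preserved by products and inverses. We obtain kernels $D_i^{-1}$ and $D_i^{-1}\Delta_i$ that satisfy (5) with $j=\kappa$.

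Take the initial solution of Lemma 5. For $d\ge d_0$, the remainders $\varrho_i^{(d)}$ are of class $r$. By (7), (9) and $e_i^{(0)}D_i=0$,
$$\varrho_i^{(d+1)}D_i=\Phi_{3-i}(\varrho_{3-i}^{(d)})|_{H_i}\quad\text{at levels}\ \ge L_0 .$$
Put $\sigma_i^{(d)}=\varrho_i^{(d)}\Delta_i$, so that $\sigma_i^{(d+1)}=(\varrho_i^{(d+1)}D_i)(D_i^{-1}\Delta_i)$. Then (5) and Lemma 2 give
$$\|\sigma_i^{(d+1)}\|_{r,L+\kappa}\le C_1q^{L}\|\sigma_{3-i}^{(d)}\|_{r,L},\qquad L\ge L_0,\quad d\ge d_0, \tag{11}$$
with $C_1$ independent of $d$ and $L$. Enlarge $L_0$ so that $C_1q^{L_0}\le1$. Iterating (11) gives
$$\|\sigma_i^{(d)}\|_{r,L}\le Cq^{(d-d_0)(L-L_0-\kappa d)},\qquad L\ge L_0+\kappa d .$$
By (7), the error in (10) is the value at $s$ of $(\sigma_1^{(d)}+\sigma_2^{(d)})\Gamma$. Applying (5) with $L=\ell(s)$ proves (10). Statement (i) follows by fixing a large $d$, and (ii) by substitution.

Let $\kappa=0$. The convergence statements follow from (10). To obtain the finite system, take *any* initial solution. By (9), the estimate (11) also holds for $e_i^{(d)}\Delta_i$. Consequently $\pi_d$, $e_i^{(d)}D_i$ and $e_i^{(d)}$ decay geometrically in $d$ in the seminorm $\|\cdot\|_{r,L_0+1}$.

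Put $\mu=\sum_d\pi_d$ at the levels above $L_0$, on all of $\mathbb Z^2\times F$. By (6) and (9),
$$\pi_d|_{H_i}=e_i^{(d)}-e_i^{(d)}D_i+e_i^{(d+1)}D_i .$$
Thus $\mu|_{H_i}=\sum_de_i^{(d)}$, and at high levels
$$\mu=\mu A+\mu|_{H_1}\Delta_1+\mu|_{H_2}\Delta_2. \tag{12}$$
Let $\mu^-$ be the restriction of $\mu$ to $n<0$. Since $A^{(1)}$ never decreases $n$, (12) gives $|\mu^-|\le|\mu^-|A$ at high levels. By iteration and (1), $\mu^-$ vanishes there. The same holds for $m<0$. So (12) says that $\mu=\mu P$ at high levels.

Only finitely many equilibrium equations remain. Together with normalization, they are linear in the initial solution and in the unknown values at levels $\le L_0$. This system has a solution by (10). Every solution defines a summable invariant measure of total mass one, which must be $\pi$. ∎

## 5 Shortest queue and shortest orbit systems

Consider two queues and a finite environment $E$, in discrete time after uniformization. While both queues are non-empty, the environment moves according to the non-negative matrices

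- $M_0$, with no change in the queues;
- $\Lambda\ne0$, with an arrival;
- $M_i\ne0$, with a departure from queue $i$, for $i=1,2$.

Their sum is stochastic and irreducible, with stationary vector $\varpi$. An arrival joins the shorter queue, and joins queue $i$ with probability $p_i$ in a tie. When some queue is empty, other matrices may be used, depending only on which queues are empty. As before, some state is accessible from all states.

Let $m$ be the shorter queue length and $n$ the absolute difference. The phase consists of the environment and a label naming the longer queue. When $n=0$ the label has no effect, and steps that stay in $n=0$ set it to $1$. Condition (L) holds with $\ell=m+n$, the longer queue length.

**Theorem 2.** *Suppose that*
$$\varpi\Lambda\mathbf 1<\varpi(M_1+M_2)\mathbf 1. \tag{13}$$
*Then $\pi$ exists, is light-tailed and has a product-form expansion. Suppose in addition that*

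(a) *$\Lambda$ is diagonal, or*

(b) *$\Lambda$ has rank one and $\Lambda M_0^t\Lambda\ne0$ for some $t\ge0$.*

*Then $\kappa=0$, so that $\pi$ is given by Theorem 1(iii). For $r_0$ close to $1$, the initial solutions form a space of dimension $\nu=\operatorname{rank}\Lambda$.*

*Proof.* The level cannot increase on the vertical axis. By Lemma 1, $\operatorname{sp}U_2(z)<1$ for $1<|z|\le\infty$. This axis therefore has bounded reflection matrices and contributes no initial solution.

On the horizontal axis, $G=\operatorname{diag}(G_1,G_2)$ according to the label. With $J=\binom{I}{I}$,
$$B_0=J\,(M_0,\ 0),\qquad B_1=J\,(zp_1\Lambda+M_2,\ \ zp_2\Lambda+M_1).$$
Hence $(I-U_1)^{-1}J=J(I-\bar U)^{-1}$, and $U_1$ has the same non-zero eigenvalues as
$$\bar U(z)=M_0+\sum_{i=1}^2(zp_i\Lambda+M_{3-i})G_i(z).$$

Let $\chi(y)$ and $u>0$ be the Perron root and right eigenvector of $M_0+y\Lambda+y^{-1}(M_1+M_2)$. By (13), $\chi(y)<1$ for $y>1$ close to $1$. Each step of the half-plane walk multiplies the mean of $y^{2m+n}u$ by $\chi(y)$. Stopping at the return to $n=0$ gives $\bar U(y^2)u\le\chi(y)u$. Proposition 1 and Theorem 1 prove the first assertion.

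A first passage without loss of level must end with an arrival. Thus
$$G_i(\infty)=K_i\Lambda,\qquad K_i=(I-W_i)^{-1},\qquad W_i=M_0+M_{3-i}G_i(\infty).$$
Here $K_i=\sum_tW_i^t$ is finite by (1), and $W_i\mathbf 1\le\mathbf 1-\Lambda\mathbf 1$.

In both cases we can write $\Lambda=XY$, with non-negative factors of inner dimension $\nu$. Then
$$\bar U(z)=zX\Xi Y+V(z),\qquad \Xi=Y(p_1K_1+p_2K_2)X,$$
where $V$ is a power series in $1/z$ with non-negative coefficients. We have $\operatorname{sp}V(\infty)<1$. Otherwise $V(\infty)$ would have a stochastic principal block. The corresponding rows of $\bar U$ would be independent of $z$, contradicting Lemma 1.

Put $Z=(I-V)^{-1}$ and $\Xi'=YZ(\infty)X$. We claim that $\Xi$ and $\Xi'$ are invertible. In case (b) they are positive scalars, because $K_i$ and $Z(\infty)$ dominate $\sum_tM_0^t$.

In case (a), let $Y$ consist of the rows of the identity indexed by $E_+=\{e:\Lambda_{ee}>0\}$, and let $X=\Lambda Y^{\mathsf T}$. Then $YK_iY^{\mathsf T}=(I-W_i')^{-1}$, where $W_i'$ is $W_i$ censored on $E_+$. All row sums of $W_i'$ are less than one. Therefore
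$$p_1(I-W_1')^{-1}+p_2(I-W_2')^{-1}=(I-W_1')^{-1}\big(I-p_1W_2'-p_2W_1'\big)(I-W_2')^{-1}$$
is invertible, and so is $\Xi$. Likewise $YZ(\infty)Y^{\mathsf T}$ is the fundamental matrix of $V(\infty)$ censored on $E_+$, so $\Xi'$ is invertible.

It follows that, as $z\to\infty$,
$$(I-\bar U)^{-1}X=ZX(I-z\,\Xi YZX)^{-1}=O(1/|z|),$$
$$(I-\bar U)^{-1}=Z+z(I-\bar U)^{-1}X\Xi YZ=O(1).$$
These two bounds give $\kappa=0$.

Finally, $\det(I-\bar U)=\det(I-V)\det(I-z\,\Xi YZX)$ has a pole of order $\nu$ at infinity. Its winding number on $|z|=r_0$ is zero, since $\operatorname{sp}\bar U<1$ there. It thus has $\nu$ zeros in $|z|>r_0$, and Lemma 4(i) completes the proof. ∎

The convergent series therefore solves the following models.

1. **Phase-type servers.** Take two first-come first-served servers with arbitrary phase-type service times, and Poisson or Markov-modulated Poisson arrivals. The environment records the arrival phase and both service phases. An idle server holds the initial phase of its next job. Case (a) applies, and (13) says that the load is below one.
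2. **Phase-type renewal arrivals.** With two exponential servers and load below one, case (b) applies. This includes the model of [4].
3. **Two orbits.** Take Poisson arrivals and a station with finitely many phase-type servers and a finite waiting room. Blocked jobs join the shorter orbit, and a non-empty orbit $i$ retries at rate $\alpha_i>0$. Blocked arrivals do not change the station, so case (a) applies under (13). For the model of [8], condition (13) becomes $\lambda(\lambda+2\alpha)<2\alpha\mu$ and $\nu=1$, as found there.

## 6 Limits of the method

### 6.1 A two-phase example

Let $F=\{0,1\}$, with the following transitions.

- In the interior, the steps $(1,-1)$, $(-1,1)$ and $(0,-1)$ each have probability $1/3$. The first two keep the phase, and the third draws it uniformly.
- On the horizontal axis, the step is $(0,1)$ in phase $1$ and $(-1,1)$ in phase $0$. The new phase is $0$.
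- On the vertical axis, the step is $(1,-1)$ and the new phase is $1$.
- From the origin, the walk moves to $(0,1,0)$.

There are no interior steps to the North, North-East or East, and $(1,0,1)$ is accessible from every state.

**Proposition 2.** *For this walk $\pi$ exists and is light-tailed, every compensation term is zero, and*
$$c\,3^{-m^2}\le\pi(m,0,1)\le Ce^{-cm^2},\qquad m\ge1.$$
*Thus the compensation series does not represent $\pi$, and the order $\ell^2$ in Theorem 1(ii) cannot be improved.*

*Proof.* Both $m+n$ and $m+n+k$ satisfy (L). The first is not increased by $A^{(2)}$, and the second is not increased by $A^{(1)}$. Changing $\varphi$ only conjugates $U_i(z)$. Hence Lemma 1 gives $\operatorname{sp}U_i(z)<1$ for $1<|z|<\infty$ and $i=1,2$. So Proposition 1 applies, and the only initial solution is zero.

The path
$$(m,0,1)\to(m,1,0)\to\cdots\to(0,m+1,0)\to(1,m,1)\to\cdots\to(m+1,0,1)$$
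has probability $9^{-m}$. Thus $\pi(m+1,0,1)\ge9^{-m}\pi(m,0,1)$, which gives the lower bound. In particular $\kappa>0$ by Theorem 1(iii), and the upper bound follows from Theorem 1(ii). ∎

### 6.2 Necessity of the level condition

A *cycle* is a path of $A$ of positive probability that ends in its initial phase. Call $A$ *non-degenerate* if the displacements of its cycles span $\mathbb R^2$, some cycle increases $m$, and some cycle increases $n$.

**Theorem 3.** *Let $A$ be non-degenerate, with an irreducible phase process and a mean drift that has a negative coordinate. The following are equivalent.*

(i) *No cycle strictly increases both coordinates.*

(ii) *Condition (L) holds.*

(iii) *For every choice of $A^{(1)}$, $A^{(2)}$ and exceptional transitions that gives a light-tailed $\pi$, this distribution has a product-form expansion.*

*Proof.* See Appendix A. ∎

### 6.3 Three or more orbits

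Consider the model of [8] with $N$ orbits, arrival rate $\lambda$, service rate $\mu$ and retrial rate $\alpha$ per non-empty orbit. Delete the idle periods of the server. The result is a JSQ system in which each non-empty queue is served at rate $\mu_k=\mu\alpha/(\lambda+k\alpha)$ when $k$ queues are non-empty. Its equilibrium law is that of the orbits given a busy server.

We allow arbitrary positive $\mu_1,\dots,\mu_N$, which includes the classical JSQ model. Put $\rho=\lambda/(N\mu_N)$. Let $\pi$ now be the equilibrium law of the ordered queue lengths $x_1\le\dots\le x_N$. We write $\asymp$ when a ratio stays between two positive constants.

**Theorem 4.** *Let $N\ge3$ and $0<\rho<1$. Then $\pi$ exists, and there are $\beta\in(0,1)$ and an integer vector $x^*$ with $0<x^*_1<\dots<x^*_N$ such that*
$$\pi(nx^*)\asymp n^{-(N-2)/2}\beta^n\qquad(n\to\infty). \tag{14}$$
*Consequently there is no finite or countable representation*
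$$\pi(x)=\sum_jc_j\prod_{i=1}^N\gamma_{ij}^{\,x_i-x_{i-1}},\qquad x_0=0, \tag{15}$$
*that is valid and absolutely convergent whenever all $x_i-x_{i-1}$ are large, with $|\gamma_{ij}|\le1$ and, for an infinite sum, $\prod_i\gamma_{ij}\to0$.*

This is what we mean by a series of compensation type. Only the product of the parameters has to tend to zero, and the parameters may be complex.

*Proof.* The estimate (14) is proved in Appendix B. On the ray $nx^*$, (15) reads $\sum_jc_j\beta_j^n$, with finitely many $|\beta_j|$ above any positive number. Merge equal $\beta_j$, and let $B>0$ be the largest modulus that has a non-zero coefficient. Then $\limsup_nB^{-n}\pi(nx^*)$ is finite and positive. By (14), this sequence tends to $0$ or to $\infty$, a contradiction. ∎

## Appendix A. Proof of Theorem 3

**(i) implies (ii).** The displacements of the finitely many simple cycles generate a rational cone. This cone misses the open positive quadrant. Otherwise, attaching many copies of suitable simple cycles to one cycle through all phases would contradict (i).

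Hence there are integers $a,b\ge0$, not both zero, such that $ai+bj\le0$ for every cycle displacement $(i,j)$. Non-degeneracy forces $a,b>0$. Let $\varphi(k)$ be the maximum of $ai+bj$ over the displacements of paths starting in phase $k$, including the empty path. It is finite, and the resulting level never increases. Some cycle decreases the level, because the displacements span the plane. Irreducibility now gives (L).

**(ii) implies (iii).** This is Theorem 1(i).

**(iii) implies (i).** Suppose that a cycle has probability $p$ and displacement $v$ with $v_1,v_2>0$. Choose a state $s_0$ from which it can be run without touching the axes. On the axes, let the walk step towards the origin, and from the origin let it jump to $s_0$.

Let $\chi(\xi)$ be the Perron root of $\sum_{i,j}A_{ij}e^{i\xi_1+j\xi_2}$, where $A_{ij}$ is the phase matrix of the step $(i,j)$. The function $\chi$ is analytic and convex, $\chi(0)=1$, and $\nabla\chi(0)$ is the mean drift. So $\Omega=\{\chi<1\}$ contains a point with positive coordinates, and its boundary is smooth.

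Let $g(s)$ be the expected number of visits to $s$ from $s_0$ before the axes are hit, and put
$$\mathcal D=\Big\{\xi:\ \sum_sg(s)e^{\xi_1m+\xi_2n}<\infty\Big\}.$$
Then $\Omega\subset\mathcal D$. It follows that $\pi$ exists, is light-tailed, and is proportional to $g$ in the interior. Suppose that $\pi$ has a product-form expansion.

We claim that $\mathcal D$ is closed under coordinatewise maxima. Given $\xi,\xi'\in\mathcal D$, choose a finite sum $f$ of product forms such that $g-f$ is summable against the weight of their maximum. In each phase, write $f=\sum_ju_j(m)w_j(n)$, where both families are linearly independent.

Each $u_j$ is a finite linear combination of functions $f(\cdot,n)$. It is therefore summable against both $e^{\xi_1m}$ and $e^{\xi_1'm}$. The same holds for the $w_j$ in the second coordinate, which proves the claim.

Put $\tau_i=\sup_\Omega\xi_i>0$. By the claim, $\mathcal D$ contains every $\xi$ with $\xi_1<\tau_1$ and $\xi_2<\tau_2$. Repeating the cycle shows that $\xi\cdot v<-\log p$ on $\mathcal D$, so $\tau$ is finite. Since $\partial\Omega$ has no corner, $\tau\notin\overline\Omega$.

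Let $\xi$ be the point of $\overline\Omega$ nearest to $\tau$. Then $\tau-\xi$ is a positive multiple of $\nabla\chi(\xi)$. If $\xi_1=\tau_1$, the normal at $\xi$ would be horizontal while $\tau-\xi$ is vertical. Thus $\xi_1<\tau_1$, and likewise $\xi_2<\tau_2$. In particular $\xi\in\mathcal D$.

On the other hand, $\chi(\xi)=1$. Tilt $A$ by $e^{\xi_1m+\xi_2n}$ times the Perron vector. The tilted walk has drift $\nabla\chi(\xi)$, with both coordinates positive. By first repeating the cycle, it avoids the axes forever with positive probability. Its expected lifetime is therefore infinite, which means that $\xi\notin\mathcal D$. This is a contradiction. ∎

## Appendix B. Proof of the estimate (14)

Scale time so that $\mu_N=1$ and $\lambda=N\rho$. The *free chain* is the ordered JSQ process on $\mathbb Z^N$ in which every coordinate decreases at rate $1$, whatever its sign. Let $\mathcal L$ be its generator, and uniformize all chains at a common rate.

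Write $S(x)=\sum_ix_i$. Let $\tau\ge1$ be the first return time to the diagonal $\mathbb Z\mathbf 1$. Let $g_j(x)$ be the expected number of visits to $x$ at times $0\le t<\tau$, starting from $j\mathbf 1$. Let $g(x)$ be the same quantity for the free chain started at $0$.

The maximum $x_N$ can increase only from the diagonal. From any other state, it decreases within $N$ steps, and no later than the next diagonal visit, with probability bounded below. Hence for every $r>1$ there is $\theta\in(0,1)$ such that, for both chains,
$$\mathbb E_{j\mathbf 1}\big[r^{x_N(t)-j};\,t<\tau\big]\le C\theta^t. \tag{16}$$

**Step 1: The diagonal probabilities.** For the free chain started at $0$, let $Y=\lim_{t\to\infty}x_N(\tau\wedge t)\le1$. By (16), $Y=-\infty$ on $\{\tau=\infty\}$. If $\tau<\infty$ almost surely, the successive diagonal visits form a random walk with increment $Y$. This walk tends to $-\infty$, because $S$ has negative drift. In either case $\mathbb EY<0$.

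So $\mathbb E\,r^{x_N(\tau\wedge t_0)}<1$ for some $t_0\ge1$ and $r>1$. From $j\mathbf 1$ with $j>t_0$, the two chains agree for $t_0$ steps. The original chain, observed on the diagonal, therefore satisfies a geometric drift condition with test function $r^j$. Together with (16), this gives positive recurrence. With $d_j=\pi(j\mathbf 1)$,
$$\pi=\sum_{j\ge0}d_jg_j,\qquad \sum_x\pi(x)r^{x_N}\le C_r\sum_jd_jr^j\quad\text{for all }r>1. \tag{17}$$

Considering $N$ successive arrivals gives $d_{j+1}\ge cd_j$. So the radius of convergence $r_*$ of $\mathbb E_\pi z^S$ lies in $(1,\infty)$. On $\{x_1=0\}$ we have $S\le(N-1)x_N$. By (17), $\mathbb E_\pi[z^S;x_1=0]$ converges for $|z|<r_*^{N/(N-1)}$. Flow balance gives
$$\pi(S=n+1)-\rho\,\pi(S=n)=O\big(\pi(S=n+1,\ x_1=0)\big).$$
Thus $(1-\rho z)\mathbb E_\pi z^S$ is analytic in that larger disc. It follows that $r_*=1/\rho$ and $\pi(S=n)\sim c\rho^n$. In particular $d_j\le C\rho^{Nj}$.

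Now fix $r\in(1,\rho^{-N})$ and the corresponding $\theta$. By (16),
$$c\rho^{Nj}\le\pi(x_N\ge j)\le C\sum_{i\ge j-1}d_ir^{i-j}.$$
For a large fixed $j_0$, the terms with $i>j+j_0$ contribute less than half of the left side. Using $d_{i+1}\ge cd_i$, we conclude that $d_j\asymp\rho^{Nj}$.

Define
$$p(x)=\sum_{j\in\mathbb Z}\rho^{Nj}g(x-j\mathbf 1),\qquad\text{so that}\quad p(x+\mathbf 1)=\rho^Np(x).$$
Only $j\ge x_N-1$ contribute, here and in (17). The two chains started at $j\mathbf 1$ agree for $j$ steps, so (16) gives $|g_j(x)-g(x-j\mathbf 1)|\le C\theta^jr^{j-x_N}$. Hence, for $x_N\ge1$,
$$c\,p(x)-C(\rho^N\theta)^{x_N}\le\pi(x)\le C\,p(x)+C(\rho^N\theta)^{x_N}. \tag{18}$$

**Step 2: A moment bound on the wall $x_1=x_2$.** Put
$$y_k(x)=kS(x)/N-(x_1+\dots+x_k)\ge0,\qquad y_0=y_N=0.$$
At a state with $x_k<x_{k+1}$, the function $f=\rho^{-S}e^{ty_k/k}$ satisfies $\mathcal Lf=\Psi(t,1/k)f$, where
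$$\Psi(t,u)=Ne^{t/N-tu}+\rho e^{-t/N}\Big(N+\frac{e^{tu}-1}{u}\Big)-N\rho-N .$$
The function $\Psi(\cdot,1)$ is convex, vanishes at $0$ with derivative $1-N$, and tends to infinity. Let $t_*$ be its positive zero.

The function $\Psi(t_*,\cdot)$ is strictly convex, and it vanishes at both $u=1$ and $u=1/N$. Therefore $\Psi(t_*,1/k)<0$ for $2\le k\le N-1$.

For small $\varepsilon>0$, set
$$w_k=\frac{k\,\big(1+\varepsilon(3/2-k)\big)}{t_*}\quad(0\le k\le N),$$
and for $1\le k\le N-1$ set
$$t_k=k/w_k,\qquad f_k=\rho^{-S}e^{y_k/w_k}.$$
Then $t_1<t_*<t_2$, and $\Psi(t_k,1/k)<0$ for all these $k$. Put $V=\sum_kf_k$ and $M=\max_k y_k/w_k$.

The sequence $w_0,\dots,w_N$ is non-negative and strictly concave. So there is $\eta\in(0,1)$ such that, whenever $x_k=x_{k+1}$,
$$2y_k=y_{k-1}+y_{k+1}\le M(w_{k-1}+w_{k+1})\le2(1-\eta)Mw_k .$$
At such a state, $\mathcal Lf_k\le Cf_k\le C\rho^{-S}e^{(1-\eta)M}$. Since $V\ge\rho^{-S}e^M$, at every state we obtain
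$$\mathcal LV\le-cV+C\rho^{-S}e^{(1-\eta)M}\le-\tfrac c2V+C'\rho^{-S}.$$

Now $\sum_xg(x)\rho^{-S(x)}<\infty$, by (16) with $r=\rho^{-N}$. Summing the drift inequality over an excursion gives $\sum_xg(x)V(x)<\infty$. On the wall we have $y_2=2y_1$, so the term $f_2$ yields
$$\sum_{x:\,x_1=x_2}g(x)\rho^{-S(x)}e^{t_2y_1(x)}<\infty,\qquad t_2>t_*. \tag{19}$$
Note also that $y_1(x)\ge(x_N-x_1)/N$.

**Step 3: A change of measure.** Let $Z$ be the random walk on $\mathbb Z^N$ in which each coordinate decreases at rate $1$ and the first increases at rate $\lambda$. Until it hits the wall, the free chain is $Z$ with its last $N-1$ coordinates sorted.

For $\xi$ in the hyperplane $\sum_i\xi_i=0$, the function $h(x)=\rho^{-S(x)}e^{\xi\cdot x}$ is an eigenfunction of the generator of $Z$, with eigenvalue
$$\Theta(\xi)=Ne^{\xi_1}+\rho\sum_ie^{-\xi_i}-N\rho-N .$$
Let $\xi^*$ be the projection of $t_*(0,1,\dots,1)$ onto this hyperplane. Then $\xi^*\cdot x=t_*y_1(x)$ and $\Theta(t\xi^*/t_*)=\Psi(t,1)$. The set $\{\Theta\le0\}$ is compact and strictly convex, and $\xi^*$ lies on its boundary. By symmetry and $\partial_t\Psi(t_*,1)>0$, the outer normal there is a positive multiple of $\xi^*$.

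Take $v=(0,K,K+1,\dots,K+N-2)$, and let $\xi$ maximize $\xi\cdot v$ on $\{\Theta\le0\}$. As $K\to\infty$, $\xi\to\xi^*$. By (19) we can fix $K$ and $\varepsilon'>0$ such that
$$\sum_{x:\,x_1=x_2}g(x)\sum_{x'}h(x')\,e^{\varepsilon'(x_N-x_1)}<\infty. \tag{20}$$
Here $x'$ runs over the successors of $x$ off the wall, with their last $N-1$ coordinates permuted in every way.

Since $\Theta(\xi)=0$, the $h$-transform $\tilde Z$ of $Z$ is a random walk. Modulo $\mathbf 1$, it is an irreducible finite-range walk on a lattice of dimension $N-1$, and its drift is a positive multiple of $v$. Let $\mathcal G$ be its Green function on this lattice.

We use the following consequence of the Ney–Spitzer theorem ([14]; see also [18, Section 25]). *For an irreducible finite-range walk on $\mathbb Z^d$ with increment $X$ of non-zero mean, the Green function at $x$ is $\asymp(1+|x|)^{-(d-1)/2}e^{-I(x)}$. Here $I(x)=\max\{\vartheta\cdot x:\mathbb Ee^{\vartheta\cdot X}\le1\}$ is non-negative and vanishes in the direction of the mean.*

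With $\omega=(N-2)/2$, this gives, for $n\ge1$ and all lattice points $x$,
$$\mathcal G(nv)\ge cn^{-\omega},\qquad \mathcal G(nv-x)\le Cn^{-\omega}(1+|x|)^{\omega}. \tag{21}$$

**Step 4: The two bounds.** Since $h(x-\mathbf 1)=\rho^Nh(x)$,
$$h(x)p(x)=\sum_jh(x-j\mathbf 1)\,g(x-j\mathbf 1).$$
Decompose the excursion at its last visit to the wall, which contains the diagonal. By (20) and (21),
$$h(nv)p(nv)\le\sum_{x:\,x_1=x_2}g(x)\sum_{x'}h(x')\,\mathcal G(nv-x')\le Cn^{-\omega}.$$

For the lower bound, note that for any $n_0\ge1$ the excursion reaches $n_0(v-v_N\mathbf 1)$ with positive probability, by departures alone. Start $\tilde Z$ there, and let $\sigma$ be the first time its first coordinate equals another one. For $n>n_0$,
$$h(nv)p(nv)\ge c(n_0)\Big(\mathcal G\big((n-n_0)v\big)-\mathbb E\big[\mathcal G(nv-\tilde Z_\sigma);\ \sigma<\infty\big]\Big).$$
Each difference $\tilde Z_i-\tilde Z_1$, $i\ge2$, starts at $n_0$ or more and has positive drift. Chernoff's bound gives $\mathbb P(\sigma=t)\le Ce^{-c(n_0+t)}$. By (21), the subtracted term is at most
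$$Cn^{-\omega}\sum_{t\ge1}(n_0+t)^\omega e^{-c(n_0+t)}.$$
For a large fixed $n_0$, this is less than half of the first term. Hence $p(nv)\asymp n^{-\omega}h(v)^{-n}$.

Finally, take an integer $K'\ge1$ so large that $\theta^{K'}h(v)<1$ and $\beta:=\rho^{NK'}/h(v)<1$. Put $x^*=v+K'\mathbf 1$. Then $p(nx^*)\asymp n^{-\omega}\beta^n$, and the error terms in (18) are exponentially smaller. This proves (14). ∎
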